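# Time-Constrained Energy Minimization for Stochastic Tasks: How Much Can Reordering and Preemption Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent tasks of bounded random size share one processor and one hard deadline. The processor can run at any speed $s$, at power $s^\alpha$ with $\alpha>1$. Each task may be a single job or a Directed Acyclic Graph (DAG) of jobs that reveals information as it runs. The optimal online speed policy is known when the order of the tasks is prescribed. We ask by how much the deadline must be extended to compensate, in expected energy, for an arbitrary prescribed order. Against the best non-preemptive policy, the worst-case factor is exactly $2$ for every $\alpha>1$. Against the best preemptive policy, it is still exactly $2$ when $1<\alpha\le3$. It is at most $e$ for every $\alpha>1$, and it tends to $e$ as $\alpha\to\infty$. Under the cubic power law, every order is therefore within a factor $4$ of the optimal preemptive energy, and $4$ cannot be improved. The proof for preemption rests on an exact reduction to an inequality between nested $L^\alpha$ norms and the $L^\alpha$ norm of a sum of independent variables.

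**Keywords:** Energy minimization, online scheduling, preemption, hard deadline, moment inequalities.

## 1 Introduction

A processor that faces a hard deadline and an unknown amount of work must keep time in reserve for large outcomes. The sooner it learns that they will not occur, the sooner it can slow down. Anselmi, Gaujal and Gottlieb [1] determine the best use of such information for a task described by a DAG flowchart.

In their model, the scheduler controls the speed but not the sequence of jobs. Suppose now that several independent tasks are waiting. Reordering or interleaving them leaves the total work unchanged, and would save nothing if the sizes were known. With random sizes, it changes when information arrives. We study how much this control over information is worth.

### 1.1 Motivation and Practical Relevance

**Why compare with a prescribed order?** Flowcharts placed one after another form a single flowchart, to which the results of [1] apply. A preemptive scheduler must instead track the progress of all tasks at once, and the design of such schedulers is listed as future work in [1]. It is useful to know in advance how much any design can achieve.

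**Why measure the gain in time?** Multiplying the deadline by $\rho$ divides every optimal energy by $\rho^{\alpha-1}$. An energy ratio is thus equivalent to a deadline extension, and the latter can be compared across power laws.

### 1.2 Contribution

We consider independent tasks of bounded size, one processor with unbounded continuous speeds, power $s^\alpha$, and a common deadline $D$. Our results are as follows.

- For every $\alpha>1$, any prescribed order with deadline $2D$ needs no more expected energy than the best non-preemptive policy with deadline $D$. The factor $2$ is optimal (Theorem 1).
- Every task has *virtual sizes*. They reproduce its cost in a prescribed order, while the cost of executing them clairvoyantly bounds every preemptive policy from below (Theorem 2). This identifies the worst-case gain of preemptive policies with the best constant in a moment inequality (Theorem 3).
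- For $1<\alpha\le3$, which includes the quadratic and cubic laws, the deadline $2D$ also suffices against preemptive policies (Theorem 4).
- The deadline $eD$ suffices for every $\alpha>1$. No smaller factor works for all $\alpha$, even for identically distributed jobs (Theorem 5).

For finite $\alpha>3$, we do not determine the exact factor against preemptive policies.

### 1.3 Organization

Section 2 reviews related work and Section 3 defines the model. Section 4 recalls the solution for a prescribed order and explains why preemption is harder. Sections 5 and 6 treat reordering and preemption. Section 7 concludes.

## 2 Related Work

**Speed Scaling in a Given Order.** The deterministic model is due to Yao, Demers and Shenker [2]. Lorch and Smith [3] solved the case of one stochastic job. Xu, Mossé and Melhem [4] studied sequences of stochastic jobs with a common deadline, and [1] treats DAG flowcharts. Gruian and Kuchcinski [5] observed that the order affects the expected energy and proposed an ordering heuristic.

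**Prophet Inequalities and Duality.** The proof of Theorem 1 splits at a threshold, in the spirit of Samuel-Cahn [6]. Qin, Vardi and Wierman [7] study prophet inequalities for procurement with monomial costs. Their benchmark is clairvoyant, which is too strong in our setting (Section 4.2).

Our virtual sizes are a form of information relaxation [8], with a multiplicative martingale as in Jamshidian [9]. They play the role of the surrogate values used for Pandora's box problems [10]. Backward equations and martingale optimality conditions for power costs appear in optimal liquidation [11].

**Nested Norms.** The recursion of Section 6.1 occurs with exponent $1/2$, and with the inequality reversed, in Bourgain's nonlinear telescoping lemma; see [14, Lemma 1.5]. For exponents above one, Latała's moment estimate [12], with the constant of [13], bounds the nested norm by about $17.6$ times the norm of the sum (Remark 1). We obtain $e^{1-1/\alpha}$ in general and the optimal constant $2^{1-1/\alpha}$ for $\alpha\le3$. Our inductions follow the special-function approach of Burkholder; see [15].

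**Positioning of our Work.** The results of [1, 3, 4] optimize speeds along a given sequence or flowchart. We bound the loss caused by fixing the sequence. We know of no published sharp bound for this loss, either against reordering or against preemption.

## 3 Energy-Optimization Framework

### 3.1 Processing Unit

Fix $\alpha>1$. At speed $s>0$, one unit of work takes time $1/s$ and energy $s^{\alpha-1}$. Idling, changing speed and switching tasks are free.

We write $\|X\|_p=(\mathbb EX^p)^{1/p}$ for $X\ge0$ and $p>0$. We often use the following case of Hölder's inequality:

$$
\frac{a^\alpha}{t^{\alpha-1}}+\frac{b^\alpha}{u^{\alpha-1}}\ \ge\ \frac{(a+b)^\alpha}{(t+u)^{\alpha-1}}\qquad(a,b\ge0,\ t,u>0).\tag{1}
$$

The right side is the infimum of the left side when $t+u$ is fixed.

### 3.2 Tasks

There are $K$ independent tasks. Task $k$ has a right-continuous complete filtration $(\mathcal F^k_w)_{w\ge0}$, where $\mathcal F^k_w$ is the information obtained by executing $w$ units of its work. Its size $W_k$ is a stopping time bounded by a constant $W_k^{\max}$. Independence refers to the whole filtrations.

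For an *elementary job*, $\mathcal F^k_w$ records only whether the job has completed, and at what size. For a *flowchart* as in [1], execution follows a random path in a finite DAG of jobs. Then $\mathcal F^k_w$ records the completed jobs, their sizes and the job in progress.

### 3.3 Scheduler

Let $s_k(w)$ be the random speed at which a policy executes task $k$ when that task has received work $w<W_k$. Speeds are jointly measurable. The mean energy and the deadline constraint are

$$
\mathbb E\sum_k\int_0^{W_k}s_k(w)^{\alpha-1}\,dw,
\qquad
\sum_k\int_0^{W_k}\frac{dw}{s_k(w)}\le D\quad\text{a.s.}\tag{2}
$$

We consider the infimum of the mean energy over three classes of online policies.

- $\mathcal E^\sigma(D)$: tasks run to completion in a prescribed order $\sigma$.
- $\mathcal E^{\rm np}(D)$: tasks run to completion, and the next task is chosen online.
- $\mathcal E^{\rm pre}(D)$: tasks may be interrupted and resumed.

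Besides (2), our guarantees use only one property of preemptive policies:

> **(A)** On $\{w<W_k\}$, the speed $s_k(w)$ is measurable with respect to the $\sigma$-field $\mathcal G^k_w$ generated by $\mathcal F^k_w$, the complete outcomes of all other tasks, and an independent random seed.

Our examples interrupt each task at most once. The constants are therefore the same whether one allows a single interruption per task or every family of speeds satisfying (2) and (A).

### 3.4 Problem Statement

Scaling the speeds shows that all three optimal energies are proportional to $D^{1-\alpha}$. Let $\rho_\alpha$ be the least $\rho$ such that

$$
\mathcal E^\sigma(\rho D)\le\mathcal E^{\rm pre}(D),
\quad\text{equivalently}\quad
\mathcal E^\sigma(D)\le\rho^{\alpha-1}\mathcal E^{\rm pre}(D),\tag{3}
$$

for all $K$, all tasks and all orders $\sigma$. We want to determine $\rho_\alpha$, and its analogue for $\mathcal E^{\rm np}$.

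## 4 Existing Results and Preliminaries

### 4.1 Optimal Energy for a Prescribed Order

We restate the backward induction of [1, Theorems 4 and 5]. For $v\ge0$, define $\varphi_k(v)\ge0$ by

$$
\varphi_k(v)^\alpha=\inf_s\ \mathbb E\left[\int_0^{W_k}s(w)^{\alpha-1}dw+\frac{v^\alpha}{(1-T)^{\alpha-1}}\right],
\qquad T=\int_0^{W_k}\frac{dw}{s(w)}.\tag{4}
$$

The infimum is over $\mathcal F^k$-adapted profiles with $T<1$ a.s. Strictness loses nothing when $v=0$, since all speeds can be multiplied by $1+\varepsilon$.

Suppose task $k$ starts with time $d$ left, and the later tasks cost $v^\alpha/t^{\alpha-1}$ when time $t$ is left for them. By independence and scaling, the optimal remaining cost is $\varphi_k(v)^\alpha/d^{\alpha-1}$. Hence

$$
\mathcal E^\sigma(D)=\frac{V_\sigma^\alpha}{D^{\alpha-1}},
\qquad V_\sigma=\varphi_{\sigma(1)}\circ\cdots\circ\varphi_{\sigma(K)}(0).\tag{5}
$$

The same induction applies when the next task is chosen online. A set $S$ of unstarted tasks then costs $V(S)^\alpha/d^{\alpha-1}$, where $V(\emptyset)=0$ and $V(S)=\min_{k\in S}\varphi_k(V(S\setminus\{k\}))$. The minimizer does not depend on $d$, so

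$$
\mathcal E^{\rm np}(D)=\min_\sigma\mathcal E^\sigma(D).\tag{6}
$$

**Lemma 1.** *For every task:*

*(a) $\varphi_k(v)^\alpha-v^\alpha$ is nonnegative and nondecreasing in $v$;*

*(b) $\varphi_k(v)-v$ is nonincreasing in $v$;*

*(c) $\varphi_k(v)\ge\|v+W_k\|_\alpha$.*

*Proof.* Part (a) follows from (4), because $(1-T)^{1-\alpha}\ge1$.

For (b), let $d>0$ and $\tau\in(0,1)$, and use only profiles with $T<1-\tau$. By (1),

$$
\frac{(v+d)^\alpha}{(1-T)^{\alpha-1}}\le\frac{v^\alpha}{(1-\tau-T)^{\alpha-1}}+\frac{d^\alpha}{\tau^{\alpha-1}}.
$$

Thus $\varphi_k(v+d)^\alpha\le\varphi_k(v)^\alpha(1-\tau)^{1-\alpha}+d^\alpha\tau^{1-\alpha}$. Taking the infimum over $\tau$ gives $\varphi_k(v+d)\le\varphi_k(v)+d$.

For (c), Hölder's inequality gives $\int_0^{W_k}s^{\alpha-1}dw\ge W_k^\alpha/T^{\alpha-1}$ on $\{W_k>0\}$. Now apply (1) inside (4). ∎

### 4.2 Difficulty of the Preemptive Case

There is no scalar recursion like (5) for preemptive policies. A natural substitute is the energy $\mathbb E(\sum_kW_k)^\alpha/D^{\alpha-1}$ of a scheduler that knows all sizes. This lower bound can be arbitrarily weak, even for one job.

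*Counterexample.* Let $W\le L$, with $\mathbb P(W>w)=\min(1,w^{-\alpha})$ for $w<L$, and let $D=1$. By [3] (see [1, Eq. (9)]), the optimal online energy is

$$
\left(\int_0^L\mathbb P(W>w)^{1/\alpha}dw\right)^\alpha=(1+\ln L)^\alpha .
$$

The clairvoyant energy is only $\mathbb EW^\alpha=1+\alpha\ln L$.

A useful lower bound must therefore retain the cost of the uncertainty inside each task.

## 5 The Gain from Reordering

### 5.1 Two Jobs

Let $J_1$ have size $1$. Let $J_2$ have size $\delta+X$, where $X=x>1$ with probability $x^{-\alpha}$ and $X=0$ otherwise. Since $\|X\|_\alpha=1$, Lemma 1(c) gives $V_{(1,2)}\ge2$.

In the opposite order, the first $\delta$ units reveal $X$, and all remaining work can run at constant speed. Dividing the time as in (1) gives $V_{(2,1)}\le\delta+\|1+X\|_\alpha$. Moreover,

$$
\|1+X\|_\alpha^\alpha=1-x^{-\alpha}+(1+1/x)^\alpha\longrightarrow2\qquad(x\to\infty).
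$$

For small $\delta$ and large $x$, the ratio of the two energies thus exceeds any number below $2^{\alpha-1}$.

### 5.2 Multiple Tasks

More tasks and richer information structures cannot increase this ratio.

**Theorem 1.** *In the framework of Section 3, for every $\alpha>1$ and every order $\sigma$,*

$$
\mathcal E^\sigma(2D)\le\mathcal E^{\rm np}(D).
$$

*The factor $2$ is optimal, even for two elementary jobs.*

*Proof.* Optimality was shown in Section 5.1. By (5) and (6), it remains to prove $A^\alpha\le2^{\alpha-1}B^\alpha$, where $A=V_\sigma>0$ and $B=V_{\sigma'}$ for another order $\sigma'$.

Let $a_k$ be the argument of $\varphi_k$ in the composition (5) for $\sigma$, and let $a_k'=\varphi_k(a_k)$. The intervals $[a_k,a_k']$ tile $[0,A]$. Define $[b_k,b_k']$ in the same way for $\sigma'$.

If $a_k\ge b_k$, Lemma 1(b) gives $a_k'-a_k\le b_k'-b_k$. If $a_k\le b_k$, Lemma 1(a) gives $(a_k')^\alpha-a_k^\alpha\le(b_k')^\alpha-b_k^\alpha$. In either case, for every $\theta>0$,

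$$
\int_{a_k}^{a_k'}\min(t,\theta)^{\alpha-1}dt\le\int_{b_k}^{b_k'}\max(t,\theta)^{\alpha-1}dt.
$$

Summing over $k$ with $\theta=A/2$ yields

$$
\theta^\alpha+\frac{\theta^\alpha}\alpha\le\int_0^B\max(t,\theta)^{\alpha-1}dt.
$$

This forces $B>\theta$, so the right side equals $\theta^\alpha+(B^\alpha-\theta^\alpha)/\alpha$. Therefore $B^\alpha\ge2\theta^\alpha=2^{1-\alpha}A^\alpha$. ∎

## 6 The Gain from Preemption

We first reduce the scheduling problem to a moment inequality. We then find its best constant for $\alpha\le3$, and finally treat arbitrary exponents.

### 6.1 Characterization via Virtual Sizes

The next result repairs the clairvoyant bound of Section 4.2 by reweighting each unit of work.

**Theorem 2.** *Let $\alpha>1$. For each task $k$ and each $v>0$, there is a bounded variable $X_k(v)\ge0$, depending only on task $k$, such that:*

*(i) $\varphi_k(v)=\|v+X_k(v)\|_\alpha$;*

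*(ii) for all $u_1,\dots,u_K>0$, every family of speeds satisfying the deadline constraint and (A) has mean energy at least*

$$
D^{1-\alpha}\,\mathbb E\Big(\sum_kX_k(u_k)\Big)^\alpha .
$$

We call $X_k(v)$ the *virtual size* of task $k$ at level $v$.

*Proof.* **Construction.** Drop the index $k$ and put $q=1-1/\alpha$. There is a bounded adapted càdlàg process $C\ge v^\alpha$ on $[0,W^{\max}]$ such that

$$
C_w=v^\alpha+\alpha\,\mathbb E\left[\int_w^{W^{\max}}C_u^{\,q}\,\mathbf 1_{\{u<W\}}\,du\ \Big|\ \mathcal F_w\right].\tag{7}
$$

To see this, iterate (7) from the constant $v^\alpha$, taking càdlàg versions. By induction, every iterate lies between $v^\alpha$ and $(v+W^{\max}-w)^\alpha$. The map $y\mapsto\alpha y^q$ has a finite Lipschitz constant $\lambda$ on $[v^\alpha,\infty)$. The $n$th difference of successive iterates is therefore bounded by a constant times $\lambda^n(W^{\max}-w)^n/n!$. The iterates converge uniformly to a solution.

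By (7), $M_w=C_w+\alpha\int_0^{w\wedge W}C_u^q\,du$ is a bounded martingale. Define

$$
r_w=\exp\left(-\int_0^{w\wedge W}C_u^{-1/\alpha}du\right),
\qquad s^*_w=\frac{C_w^{1/\alpha}}{r_w}.
$$

For $w<W$ we have $dr_w=-dw/s_w^*$. Hence $T=\int_0^Wdw/s^*_w$ equals $1-r_W<1$.

The process $r$ is continuous and of finite variation. In the product rule for $(s^*_w)^\alpha=C_wr_w^{-\alpha}$, the two $dw$ terms cancel, leaving $d(s^*_w)^\alpha=r_w^{-\alpha}dM_w$. Thus $(s^*)^\alpha$ is a bounded martingale. Its terminal value is $S^\alpha$, where $S=v/(1-T)$. Put

$$
\Lambda_w=\frac S{s^*_w},\qquad X(v)=\int_0^W\Lambda_w\,dw=ST.
$$

Then $X(v)$ is bounded, and

$$
\mathbb E[\Lambda_w^\alpha\mid\mathcal F_w]=1,\qquad v+X(v)=S.\tag{8}
$$

**Proof of (ii).** Let $\Lambda^k$ be the weight of task $k$ at level $u_k$, and let $(s_k)$ be the given speeds. Hölder's inequality and the deadline constraint give, almost surely,

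$$
\Big(\sum_k\int_0^{W_k}\Lambda^k_w\,dw\Big)^\alpha
\le D^{\alpha-1}\sum_k\int_0^{W_k}(\Lambda^k_w)^\alpha\,s_k(w)^{\alpha-1}dw.
$$

By (8) and independence, $\mathbb E[(\Lambda^k_w)^\alpha\mid\mathcal G^k_w]=1$. By (A) and Tonelli's theorem, the expectation of the right side is $D^{\alpha-1}$ times the mean energy.

**Proof of (i).** The martingale property gives

$$
\mathbb E\int_0^W(s^*_w)^{\alpha-1}dw=\mathbb E\int_0^W\frac{S^\alpha}{s^*_w}\,dw=\mathbb E[S^\alpha T].
$$

Also $v^\alpha(1-T)^{1-\alpha}=S^\alpha(1-T)$. The profile $s^*$ therefore has cost $\mathbb ES^\alpha=\|v+X(v)\|_\alpha^\alpha$ in (4).

Conversely, the cost of any profile in (4) is the energy of running the task and then a deterministic job of size $v$, with deadline $1$. A deterministic job has $\Lambda=1$, so its virtual size is its size. By (ii), this cost is at least $\|v+X(v)\|_\alpha^\alpha$. ∎

For nonnegative random variables, define the *nested norm*

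$$
N(X_1,\dots,X_K)=\Big\|X_1+\big\|X_2+\cdots+\|X_K\|_\alpha\cdots\big\|_\alpha\Big\|_\alpha .
$$

Thus $N=n_1$, where $n_{K+1}=0$ and $n_k=\|X_k+n_{k+1}\|_\alpha$.

**Theorem 3.** *For every $\alpha>1$, $\rho_\alpha$ is the least $\rho$ such that*

$$
N(X_1,\dots,X_K)^\alpha\le\rho^{\alpha-1}\,\mathbb E(X_1+\cdots+X_K)^\alpha\tag{9}
$$

*for all $K$ and all independent bounded $X_k\ge0$. Its value is unchanged if tasks are restricted to flowcharts.*

*Proof.* Assume (9), and number the tasks in the order $\sigma$. Put $v_{K+1}=\varepsilon>0$, $v_k=\varphi_k(v_{k+1})$ and $X_k=X_k(v_{k+1})$. These variables are independent, and $v_k=\|X_k+v_{k+1}\|_\alpha$ by Theorem 2(i). Monotonicity, Minkowski's inequality, (9) and Theorem 2(ii) give

$$
V_\sigma\le v_1\le N(X_1,\dots,X_K)+\varepsilon\le\big((\rho D)^{\alpha-1}\mathcal E^{\rm pre}(D)\big)^{1/\alpha}+\varepsilon.
$$

Letting $\varepsilon\to0$ proves (3).

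Conversely, assume (3) for flowcharts. Both sides of (9) are continuous under uniform approximation, so we may assume that each $X_k$ takes finitely many values. Let task $k$ consist of a job of size $\delta$, followed by a random branch to a deterministic job of size $X_k$. For the order $\sigma=(1,\dots,K)$, Lemma 1(c) gives $V_\sigma\ge N(X_1,\dots,X_K)$.

A preemptive policy can execute the first $\delta$ units of every task, learn all the $X_k$, and finish at constant speed. Dividing the time as in (1) gives

$$
D^{\alpha-1}\mathcal E^{\rm pre}(D)\le\Big(K\delta+\Big\|\sum_kX_k\Big\|_\alpha\Big)^\alpha.
$$

Letting $\delta\to0$ in (3) proves (9). ∎

When $X_k$ takes only one nonzero value, an elementary job of size $\delta+X_k$ can replace the flowchart in this construction.

**Remark 1.** For $v\ge\lambda>0$ we have $\|v+X\|_\alpha\le v\|1+X/\lambda\|_\alpha$, so $N\le\lambda\prod_k\|1+X_k/\lambda\|_\alpha$. By [13, Theorem 3.1], this product is at most $e$ when $\lambda=\|\sum_kX_k\|_\alpha/\kappa$, where $\kappa\approx0.1549$. This gives the constant $e/\kappa$ quoted in Section 2. We do not use it below.

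### 6.2 Exponents up to Three

**Theorem 4.** *If $1<\alpha\le3$, then $\rho_\alpha=2$. That is, in the framework of Section 3, every order $\sigma$ satisfies*

$$
\mathcal E^\sigma(D)\le2^{\alpha-1}\,\mathcal E^{\rm pre}(D),
$$

*and the constant is optimal.*

We prove a stronger form of (9) by induction. A worst counterexample to the induction step would satisfy first-order conditions, and the following lemma rules these out. It is the only place where $\alpha\le3$ is used.

**Lemma 2.** *Let $1<\alpha\le3$, $p=\alpha-1$, $1<c<2$ and $m=2-c$. Let $b,x>0$ satisfy $b+x\ge c$. If a bounded random variable $Z\ge m$ satisfies*

$$
\frac bc\le\|Z\|_p\le1,\qquad\|Z+x\|_p\le\frac{b+x}c,\tag{10}
$$

*then $\mathbb EZ^\alpha\ge m+b^\alpha/c^p$.*

*Proof.* If $p\le1$, the reverse Minkowski inequality gives $\|Z+x\|_p\ge\|Z\|_p+x$, so (10) cannot hold. Assume $1<p\le2$, and put $u=\|Z\|_p$.

**Step 1: $u\ge3/5$.** The function $z\mapsto(z+x)^p-z^p$ is increasing, and $Z\ge m$. Hence (10) gives

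$$
(c(m+x))^p-(cm)^p\le(b+x)^p-b^p,\qquad c(m+x)\le b+x.
$$

So the interval $[(cm)^p,(c(m+x))^p]$ is no longer than $[b^p,(b+x)^p]$, and its right endpoint is no larger. The increasing convex function $t\mapsto t^{2/p}$ therefore has no larger increment on the first interval than on the second:

$$
c^2(2mx+x^2)\le2bx+x^2 .
$$

Dividing by $x$ and using $x\ge c-b$, we get $2b\ge2mc^2+(c^2-1)(c-b)$. Since $m=2-c$ and $1<c<2$,

$$
u\ge\frac bc\ge\frac{4c}{c^2+1}-1\ge\frac35 .
$$

**Step 2: a lower bound on the $\alpha$th moment.** Put $y=Z/u$, $y_0=m/u$ and $t=\mathbb Ey^{p-1}$. Then $y\ge y_0$, $\mathbb Ey^p=1$ and $m\le y_0\le1$.

The convex function $a\mapsto\|Z+a\|_p$ has derivative $t$ at $0$, so (10) gives $t\le1/c$. Since $p\le2$, Jensen's inequality gives $\mathbb Ey^{p-2}\ge1$.

Apply the Cauchy–Schwarz inequality to $1$ and $y$ with the nonnegative weight $(y-y_0)y^{p-2}$:

$$
(1-y_0t)^2\le\big(t-y_0\,\mathbb Ey^{p-2}\big)\big(\mathbb Ey^\alpha-y_0\big).
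$$

Both factors on the right are nonnegative. It follows that

$$
0<(1-y_0/c)^2\le(1/c-y_0)(\mathbb Ey^\alpha-y_0).
$$

In particular $y_0<1/c$, and rearranging gives

$$
\mathbb Ey^\alpha\ge c+y_0\,\frac{c^2-1}c\cdot\frac{c-y_0}{1-cy_0}.
$$

The last fraction increases with $y_0$ on $[0,1/c)$ and equals $2/(c-1)$ at $y_0=m$. Hence $\mathbb Ey^\alpha\ge c+2y_0(c+1)/c\ge c+3y_0$.

**Step 3.** Multiply by $u^\alpha$. Since $u\ge b/c$ and $u^p\ge u^2\ge9/25$,

$$
\mathbb EZ^\alpha\ge cu^\alpha+3mu^p\ge\frac{b^\alpha}{c^p}+\frac{27}{25}\,m.\qquad∎
$$

*Proof of Theorem 4.* Section 5.1 gives $\rho_\alpha\ge2$. For a bounded variable $Y\ge0$ and a number $v\ge0$, say that $Y$ *covers* $v$ if

$$
\mathbb E(m+Y)^\alpha\ge2^{1-\alpha}(m+v)^\alpha\qquad\text{for all }m\ge0.\tag{11}
$$

We prove the following claim.

> If $Y$ covers $v$, and $X\ge0$ is bounded and independent of $Y$, then $X+Y$ covers $\|v+X\|_\alpha$.

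Since $0$ covers $0$, the claim implies that $\sum_kX_k$ covers $N(X_1,\dots,X_K)$. Taking $m=0$ gives (9) with $\rho=2$, and Theorem 3 finishes the proof.

Let $X\le L$, $p=\alpha-1$ and $f(a)=\mathbb E(a+Y)^\alpha$. For $m\ge0$ and a probability measure $\mu$ on $[0,L]$, put

$$
c(\mu)=\Big(\int(v+a)^\alpha\,\mu(da)\Big)^{1/\alpha},
\qquad
\Delta(m,\mu)=\int f(m+a)\,\mu(da)-2^{1-\alpha}\big(m+c(\mu)\big)^\alpha .
$$

It suffices to show that $\Delta\ge0$.

**Boundary cases.** If $m=0$, or if $\mu$ is a point mass, then $\Delta\ge0$ follows directly from (11).

Suppose $m\ge v$. The function $f(a)-a^\alpha$ is nondecreasing, and it is at least $v^\alpha$ at $a=v$ by (11). Together with convexity, this gives

$$
f(m+a)\ge(m+a)^\alpha+v^\alpha\ge m^\alpha+(v+a)^\alpha .
$$

Integrating and using $m^\alpha+c^\alpha\ge2^{1-\alpha}(m+c)^\alpha$, we again get $\Delta\ge0$.

**A minimizer.** Suppose that $\Delta$ takes a negative value. It is continuous on the product of $[0,v]$ and the weakly compact set of probability measures on $[0,L]$. It therefore attains a negative minimum at some $(m,\mu)$. By the boundary cases, $0<m<v$ and $\mu$ is not a point mass.

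Write $c=c(\mu)\ge v$. By homogeneity, we may rescale all sizes so that $m+c=2$. Then $1<c<2$.

**First-order conditions.** The derivative in $m$ vanishes, so

$$
\int\mathbb E(m+a+Y)^p\,\mu(da)=1.\tag{12}
$$

Define $H(a)=f(m+a)-(v+a)^\alpha/c^p$. For $a\in[0,L]$, the right derivative of $\Delta(m,(1-\eta)\mu+\eta\delta_a)$ at $\eta=0$ is $H(a)-\int H\,d\mu$, and it must be nonnegative. Since $H$ is continuous, every point of the support of $\mu$ minimizes $H$ on $[0,L]$. The minimum value is

$$
\int H\,d\mu=\Delta(m,\mu)+2-c<m.\tag{13}
$$

Let $x_0<x_1$ be the smallest and largest points of the support. Then $H'(x_0)\ge0\ge H'(x_1)$, where

$$
H'(a)=\alpha\Big(\mathbb E(m+a+Y)^p-\big((v+a)/c\big)^p\Big).
$$

Set $Z=m+x_0+Y$, $b=v+x_0$ and $x=x_1-x_0$. The two derivative conditions read $\|Z\|_p\ge b/c$ and $\|Z+x\|_p\le(b+x)/c$. Equation (12) gives $\|Z\|_p\le1$. Finally, $c\le v+x_1=b+x$.

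Lemma 2 now gives $H(x_0)=\mathbb EZ^\alpha-b^\alpha/c^p\ge m$, which contradicts (13). ∎

### 6.3 Arbitrary Exponents

For large $\alpha$, preemption can gain more than any reordering, but the deadline extension remains bounded.

**Theorem 5.** *For every $\alpha>1$ we have $2\le\rho_\alpha\le e$. Moreover, $\rho_\alpha\to e$ as $\alpha\to\infty$. The same limit holds when the tasks are restricted to identically distributed elementary jobs.*

*Proof.* The bound $\rho_\alpha\ge2$ comes from Section 5.1.

**Upper bound.** Put $p=\alpha-1$ and define, for $z\ge0$,

$$
g(z)=\begin{cases}e^{z-1},&z\le1,\\ z,&z\ge1,\end{cases}
\qquad h(z)=e^{-p}+\alpha\int_0^zg(t)^p\,dt,
\qquad\beta(z)=h(z)-z\,g(z)^p .
$$

On $[0,1]$, direct computation gives

$$
\beta(z)=g(z)^p\Big(1-z+\frac{1-e^{-pz}}p\Big)\le g(z)^p,
\qquad\beta'(z)=p(1-z)g(z)^p\ge0 .
$$

On $[1,\infty)$, $\beta$ is constant. Thus $\beta$ is nondecreasing and $\beta\le\min(g,1)^p$.

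For $a\ge0$ we also have $g(z+a)\ge\min(g(z),1)(1+a)$. For $z\le1$ this is the tangent inequality for the convex function $g$, and for $z\ge1$ it is immediate. Raising to the power $p$ and integrating, we obtain

$$
h(z+a)-h(z)\ge\beta(z)\big((1+a)^\alpha-1\big).\tag{14}
$$

Let $B(m,v)=v^\alpha h(m/v)$ for $v>0$, extended continuously by $B(m,0)=m^\alpha$. Its derivative with respect to $v^\alpha$ is $\beta(m/v)$, which is nonincreasing in $v$. Hence $B$ is concave in $v^\alpha$.

Let $X\ge0$ be bounded, $v>0$ and $c=\|v+X\|_\alpha$. By (14) and this concavity,

$$
\mathbb EB(m+X,v)\ge B(m,v)+\beta(m/v)(c^\alpha-v^\alpha)\ge B(m,c).
$$

The inequality between the outer terms extends to $v=0$ by continuity. Backward induction and independence now give

$$
\mathbb E(m+X_k+\cdots+X_K)^\alpha\ge B\big(m,N(X_k,\dots,X_K)\big)\qquad\text{for all }m\ge0.
$$

Since $B(0,v)=e^{1-\alpha}v^\alpha$, this proves (9) with $\rho=e$.

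**The limit.** Fix $\theta\in(0,1)$ and $K$. Let the $X_k$ be Bernoulli variables with parameter $\theta^\alpha$. Then $\|v+X_k\|_\alpha\ge\theta(v+1)$, so

$$
N(X_1,\dots,X_K)\ge\frac{\theta(1-\theta^K)}{1-\theta}.
$$

For every $j\ge0$ we have $j\theta^j\le1/(e\ln(1/\theta))\le1/(e(1-\theta))$. Therefore

$$
\mathbb E\Big(\sum_kX_k\Big)^\alpha\le\sum_{j=0}^K\binom Kj(j\theta^j)^\alpha\le\frac{2^K}{(e(1-\theta))^\alpha}.
$$

Theorem 3 gives

$$
\rho_\alpha^{\,1-1/\alpha}\ge e\,\theta\,(1-\theta^K)\,2^{-K/\alpha}.\tag{15}
$$

Let $\alpha\to\infty$, then $K\to\infty$, and then $\theta\to1$. By the observation after Theorem 3, these instances are realized by identically distributed elementary jobs of sizes $\delta+X_k$. ∎

All orders are equivalent for identically distributed jobs. The limit $e$ therefore also holds when preemptive policies are compared with the *best* order. Taking $\theta=0.9$ and $K=30$ in (15) shows that $\rho_\alpha>2$ for $\alpha\ge140$, so Theorem 4 needs some restriction on $\alpha$.

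**Remark 2.** Precedence constraints between tasks only restrict the competing policies. On one processor, the upper bounds of Theorems 1, 4 and 5 thus hold for every topological order of a workflow in the sense of [1, Remark 1].

## 7 Conclusion and Future Work

For independent bounded tasks on one processor with power $s^\alpha$, doubling the common deadline compensates for any prescribed order against all non-preemptive policies. When $\alpha\le3$, it also compensates against all preemptive policies. Both statements are sharp. The smallest extension that works against preemption for all exponents at once is $e$.

Three questions remain open.

- *The critical exponent.* The supremum of the exponents with $\rho_\alpha=2$ lies between $3$ and $140$. We do not know its value, nor whether $\rho_\alpha$ is monotone in $\alpha$.
- *The best order.* Our upper bounds apply to the best order, and are sharp for it as $\alpha\to\infty$. Its exact worst-case loss against preemption at $\alpha=2$ or $\alpha=3$ is not determined here.
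- *Other processors.* Virtual sizes rely on the homogeneity of the power function. Bounded or discrete speeds would need a different argument.
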